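\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Subspace RIP Forces Near-Isometry on Subspaces:\\ Sharp Rigidity for Nonlinear Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Li and Gu showed that a matrix which is a near-isometry on a space nearly preserves the affinities between its subspaces. We prove a converse that assumes neither linearity nor continuity. Let $N\ge3d$, and let a map send the $d$-dimensional subspaces of $\mathbb R^N$ or $\mathbb C^N$ to subspaces of any fixed dimension in any ambient dimension, changing normalized squared affinities by at most $\eps$. Then, up to a uniform normalized error $O(\sqrt\eps\log(N/d))$, the map takes a direct sum of copies of its input and of the complex conjugate, and applies one matrix which is a mean-square near-isometry on all such sums. The order of the error is optimal, even for maps with the multiplicative subspace Restricted Isometry Property. In particular, Wigner's theorem on Grassmannians is stable with no dependence on dimension when $N/d$ is bounded, although it has no dimension-free stability for lines. The result extends to every ratio $N/d>2$ and is false at ratio $2$.
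\end{abstract}

\section{Introduction}
This paper determines the maps that approximately preserve all affinities between subspaces of a given dimension. Informally, an encoder receives a subspace and returns another one, by any rule whatsoever. We ask whether it can keep the mutual distances of its inputs without essentially being a matrix. We show that it cannot, and we find the exact order of the error in this statement.

\subsection{Background}
Affinity is the parameter in which guarantees for subspace clustering are usually expressed \cite{SC,HTB}. Li and Gu \cite{LG} and Li, Liu and Gu \cite{LLG} proved that Gaussian matrices nearly preserve it, a phenomenon called the subspace Restricted Isometry Property (subspace RIP). Xu, Li and Gu \cite{XLG} asked what lies at the root of this property. They showed that it follows deterministically from near-isometry on a space containing the subspaces concerned; see also \cite{JLG}. This identifies one mechanism. It leaves open whether there are others, particularly among nonlinear maps or maps that change the dimension of the subspaces.

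The error-free question is classical. For lines, squared affinity is the transition probability of quantum mechanics, and Wigner's theorem says that its preservers come from linear or conjugate-linear isometries. Moln\'ar \cite{Mol} and Geh\'er \cite{Geh} extended this to Grassmannians. Related exact results appear in \cite{Pan,PR}.

The approximate question has been studied for lines. After Ili\v sevi\'c and Turn\v sek \cite{IT}, Cuesta and Wolf \cite{CW} proved that a map preserving transition probabilities in $\mathbb C^N$ up to $\eps$ is within $4N\sqrt\eps$ of a linear map on matrices. They also showed that no bound independent of $N$ is possible. Cuesta \cite{Cue} improved their upper bound, and Looi \cite{Looi} found a similar obstruction for mixed states. Logarithmic bounds are known for almost isometries of Euclidean balls and spheres \cite{Kal,Cue,Ben}. All these estimates deteriorate as the dimension grows. We know of no earlier stability theorem for affinity that is uniform in the dimension of the subspaces.

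\subsection{Our Contribution}
Theorem~\ref{thm:main} says that every approximate preserver of affinity is close to a composition of two operations. The first repeats the input several times, possibly with complex conjugation. The second is a matrix that acts as a near-isometry, in mean square, on each repeated subspace. Thus, apart from repetition, the mechanism of \cite{XLG} is the only one.

The error is $O(\sqrt\eps\log(N/d))$. It depends on the four dimensions of the problem only through the ratio $N/d$, and a matrix version of the logarithmic spiral attains it. When the subspace dimension is unchanged, we obtain a stable form of the Wigner--Moln\'ar--Geh\'er theorem. For $N=3d$ its constant is universal.

The difficulty is that the hypothesis tolerates an error $\eps d$ in squared affinity. The map may therefore corrupt a number of directions proportional to $d$ in every subspace. Arguments through lines or adjacent subspaces, such as those of \cite{Geh}, then yield no information. Our proof works throughout with whole blocks of directions.

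\subsection{Notations and Conventions}
The field $\K$ is $\mathbb R$ or $\mathbb C$. The letters $c,C$ stand for positive universal constants, not always the same. We write $\|A\|$ for the operator norm, $\fro A$ for the Frobenius (Hilbert--Schmidt) norm, and $s_i(A)$ for the square roots of the eigenvalues of $A^*A$, including zeros. A \emph{frame} is a matrix with orthonormal columns, and $\mathrm U_d$ is the group of $d\times d$ frames over $\K$. A contraction with at least as many rows as columns is a convex combination of frames, as one sees by replacing its singular values by signs. To \emph{pad} $\K^n$ is to append zero coordinates.

\subsection{Organization}
Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:main} states the theorem. Section~\ref{sec:ex} contains three examples which explain its form. The proof occupies Section~\ref{sec:proof}. Section~\ref{sec:disc} compares it with earlier arguments, Section~\ref{sec:app} draws consequences for compression, and Section~\ref{sec:concl} concludes. Two computations for the examples are in the appendices.

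\section{Preliminaries}\label{sec:prelim}
We identify a subspace with its orthogonal projection. The set of $d$-dimensional subspaces of $\K^N$ is $\Gr(N,d)$.

\begin{definition}
The \emph{affinity} and the \emph{distance} of two subspaces are
\[
\aff(P,Q)=\sqrt{\tr PQ},\qquad D(P,Q)=\fro{P-Q}/\sqrt2 .
\]
\end{definition}

Expanding the square gives
\begin{equation}\label{eq:D}
D^2(P,Q)=\frac{\rank P+\rank Q}2-\tr PQ=\frac{\rank Q-\rank P}2+\fro{(I-Q)P}^2 .
\end{equation}
In particular, for a frame $V$ and a matrix $A$ of the same size,
\begin{equation}\label{eq:pert}
D(VV^*,Q)\le\fro{V-A}\quad\text{if }\ran A\subset\ran Q\text{ and }\rank Q\le\rank V .
\end{equation}

\begin{definition}
A map $f:\Gr(N,d)\to\Gr(n,r)$ is an \emph{$\eps$-preserver} if
\[
\left|\frac{\aff^2(f(P),f(Q))}r-\frac{\aff^2(P,Q)}d\right|\le\eps\qquad\text{for all }P,Q .
\]
When $r=d$, it has \emph{subspace RIP with constant $\eps$} if
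\[
|D^2(f(P),f(Q))-D^2(P,Q)|\le\eps D^2(P,Q)\qquad\text{for all }P,Q .
\]
\end{definition}

By \eqref{eq:D}, the second property implies the first. The result that we shall reverse is the following.

\begin{theorem}[\cite{XLG}]\label{thm:xlg}
Let $0<\delta<1/4$. If a real matrix $\Phi$ with $N$ columns satisfies $|s_i^2(\Phi)-1|<\delta$ for all $i$, then the map it induces on $\Gr(N,d)$ has subspace RIP with constant $C\delta$.
\end{theorem}

Our $\K^N$ plays the part of the space on which near-isometry is assumed in \cite{XLG}, for instance a sum of several $d$-dimensional subspaces. There is also an obvious way to preserve affinity exactly while changing the dimension.

\begin{definition}
For integers $a,b\ge0$, the \emph{amplification} $\rho=\rho_{a,b}$ sends a matrix $A$ to the block diagonal matrix with $a$ blocks $A$ followed by $b$ blocks $\bar A$. Over $\mathbb R$ we take $b=0$. Given $\Phi\in\K^{n\times(a+b)N}$, we write $\Phi[P]$ for the projection onto the range of $\Phi\rho(P)$.
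\end{definition}

\section{Main Theorem}\label{sec:main}
\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $N>2d$, and put
\[
\kappa=\max\Big\{1,\frac d{N-2d}\Big\},\qquad \delta=C\kappa\sqrt\eps\,\log\frac Nd,
\]
where $0<\eps\le c/\kappa^2$. For every $\eps$-preserver $f:\Gr(N,d)\to\Gr(n,r)$ there are an amplification $\rho=\rho_{a,b}$ and a matrix $\Phi\in\K^{n\times(a+b)N}$ such that
\begin{align}
|(a+b)d-r|&\le C\kappa^2\eps r\le r/2,\label{eq:rank}\\
\sum_i\big(s_i(\Phi\rho(U))-1\big)^2&\le\delta^2r\qquad\text{for every $N\times2d$ frame $U$},\label{eq:near}\\
D(f(P),\Phi[P])&\le\delta\sqrt r\qquad\text{for every }P\in\Gr(N,d).\label{eq:close}
\end{align}
\end{theorem}

Note that $\kappa=1$ for $N\ge3d$, and that $\sqrt r$ is the distance between orthogonal elements of $\Gr(n,r)$.

\begin{remark}\label{rem:converse}
Condition \eqref{eq:near} is a mean-square form of the hypothesis of Theorem~\ref{thm:xlg}, and it is also sufficient. Suppose that it holds with $r=(a+b)d\le n$, and let $f(P)$ be any $r$-dimensional subspace containing $\Phi[P]$. Given $P_1,P_2$, choose $U$ whose range contains both. After padding, there is a frame $V$ with $\fro{\Phi\rho(U)-V}\le\delta\sqrt r$. By \eqref{eq:pert}, $f(P_i)$ is within distance $\delta\sqrt r$ of $V\rho(U^*P_iU)V^*$. The latter two subspaces have squared affinity $(r/d)\tr P_1P_2$. Hence $f$ is a $3\delta$-preserver.
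\end{remark}

\begin{corollary}[Stable Wigner theorem on Grassmannians]\label{cor:wigner}
In Theorem~\ref{thm:main} suppose that $r=d$, and pad so that $n\ge N$. There is a linear or conjugate-linear isometry $V:\K^N\to\K^n$ with
\[
D(f(P),VPV^*)\le2\delta\sqrt d\qquad\text{for every }P\in\Gr(N,d).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:rank}, $a+b=1$. Let $\Phi_0$ be the frame obtained by replacing the singular values of $\Phi$ by $1$. Apply \eqref{eq:near} with $\rho(U)$ made of right singular vectors of $\Phi$. It shows that the $d$ largest of the numbers $(s_i(\Phi)-1)^2$ sum to at most $\delta^2d$. Thus $\fro{(\Phi-\Phi_0)\rho(X)}\le\delta\sqrt d$ for every $N\times d$ frame $X$. Now use \eqref{eq:pert} and \eqref{eq:close}, with $Vx=\Phi_0\rho(x)$.
\end{proof}

\section{Nonlinear Maps and Near-Isometry on Subspaces}\label{sec:ex}
The examples below show that $\Phi$ cannot in general be made an isometry, that the order of $\delta$ is optimal, and that the ratio $N/d$ must stay above $2$.

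\subsection{Example: One Matrix That Compresses All Subspaces}
\begin{proposition}\label{prop:gauss}
Let $N\ge2d$, $r=ad$, $b=0$ and $0<\delta<1$. If
\[
n\ge C\delta^{-2}\big(r+Nd\log(2/\delta)/r\big),
\]
then some $\Phi\in\K^{n\times aN}$ satisfies \eqref{eq:near}.
\end{proposition}

The proof is a covering argument, given in Section~\ref{app:gauss}. For lines, this phenomenon is the one behind Winter's quantum identification codes \cite{Win}. Since $n$ can be far smaller than $aN$, near-isometry \emph{on subspaces} is the right conclusion in Theorem~\ref{thm:main}.

\subsection{Example: Matrix Spirals}
For $0<\theta\le1$ and a matrix $Z$, let $|Z|=(Z^*Z)^{1/2}$ and put
\[
g(Z)=\begin{pmatrix}Z\cos(\theta\log|Z|)\\ Z\sin(\theta\log|Z|)\end{pmatrix},
\]
with both blocks equal to zero on $\ker Z$. Cut an $N\times d$ frame $X$ into blocks $X_1,X_2,\dots$ of $d$ rows, the last one possibly shorter. Let $G(X)$ be the $2N\times d$ matrix obtained by stacking the $g(X_l)$. Then $G(X)^*G(X)=\sum_lX_l^*X_l=I$, and $G(XU)=G(X)U$ for $U\in\mathrm U_d$. Hence
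\[
f_\theta(XX^*)=G(X)G(X)^*
\]
defines a map $\Gr(N,d)\to\Gr(2N,d)$. The scalar spiral goes back to John \cite{John} and is used in \cite{Kal,CW}.

\begin{lemma}\label{lem:spiral}
The map $f_\theta$ has subspace RIP with constant $7\theta^2$.
\end{lemma}

This is proved in Section~\ref{app:spiral}.

\begin{proposition}[Sharpness]\label{prop:sharp}
For all $N\ge2d$ and $0<\eps\le1$ there is $f:\Gr(N,d)\to\Gr(2N,d)$, having subspace RIP with constant $\eps$, such that every linear or conjugate-linear isometry $V$ satisfies
\[
\sup_PD(f(P),VPV^*)\ge c\min\{1,\sqrt\eps\log(N/d)\}\sqrt d .
\]
\end{proposition}
\begin{proof}
Put $k=\lfloor N/d\rfloor$, $\theta=\min\{\sqrt{\eps/7},1/\log k\}$ and $\alpha=\frac12\theta\log k$, and take $f=f_\theta$. In $\K^k\otimes\K^d\subset\K^N$, let $P_l$ be the range of $e_l\otimes I$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ be the range of $k^{-1/2}\sigma\otimes I$. These two families of projections have the same average, and so do their images under $V$.

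Identify $\K^{2N}$ with $\K^N\otimes\K^2$. Then $f(P_l)=P_l\otimes p$ and $f(P_\sigma)=P_\sigma\otimes q$, where $p,q$ project onto $(1,0)$ and $(\cos\alpha,-\sin\alpha)$. The matrix $B=I\otimes(p-q)$ has norm $\sin\alpha$, and
\[
\tr Bf(P_l)=d\sin^2\alpha,\qquad \tr Bf(P_\sigma)=-d\sin^2\alpha .
\]
So some $P$ in one of the families satisfies
\[
d\sin^2\alpha\le|\tr B(f(P)-VPV^*)|\le\sin\alpha\cdot\sqrt{2d}\,\fro{f(P)-VPV^*},
\]
since the difference has rank at most $2d$. Thus $D(f(P),VPV^*)\ge\frac12\sqrt d\sin\alpha$.
\end{proof}

Corollary~\ref{cor:wigner} used only \eqref{eq:rank}--\eqref{eq:close}. Hence, for $N\ge3d$, the order of $\delta$ in Theorem~\ref{thm:main} is optimal throughout the nontrivial range $\delta\le1$.

\subsection{Example: Anticommuting Matrices Near $N=2d$}
\begin{proposition}\label{prop:cliff}
Let $d$ be even and $2d\le N\le3d$. For some $r$ there is an $\eps$-preserver $f:\Gr(N,d)\to\Gr(2r,r)$ with $\eps=(N-2d)/N$ for which \eqref{eq:near} and \eqref{eq:close} force $\delta\ge1/20$, whatever $a,b,\Phi$ are.
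\end{proposition}
\begin{proof}
We use Clifford generators, as in Tsirelson's construction \cite{Tsi}. They give a real-linear map $\gamma$ from $\K^N$ to traceless real symmetric $m\times m$ matrices, for some $m$, with $\gamma(x)\gamma(y)+\gamma(y)\gamma(x)=2\operatorname{Re}\langle x,y\rangle I$. Set
\[
f(P)=\bigoplus_{i=1}^N\tfrac12\big(I+\gamma((2P-I)e_i)\big),\qquad r=Nm/2 .
\]
Then $\tr f(P)f(Q)/r=1-2D^2(P,Q)/N$. This differs from $\tr PQ/d=1-D^2(P,Q)/d$ by at most $\eps$.

Let $J$ be the $2\times2$ matrix that swaps coordinates. Take $P,Q$ supported on the first $2d$ coordinates, with $2P-I=J\otimes I_2\otimes I_{d/2}$ and $2Q-I=I_2\otimes J\otimes I_{d/2}$ there. They commute. However, $(2P-I)e_i\perp(2Q-I)e_i$ for $i\le2d$, so
\[
\fro{[f(P),f(Q)]}^2=2d\cdot m/4\ge r/3 .
\]
As in Remark~\ref{rem:converse}, \eqref{eq:near} and \eqref{eq:close} put $f(P),f(Q)$ within distance $2\delta\sqrt r$ of the commuting projections $V\rho(U^*PU)V^*$ and $V\rho(U^*QU)V^*$. Hence $\sqrt{r/3}\le8\sqrt2\,\delta\sqrt r$.
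\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Put $\eta=\kappa\sqrt\eps$. A matrix is \emph{bounded} if its operator norm is at most a universal constant. For matrices of any size we write
\[
A\approx B\quad\text{if}\quad\fro{A-B}\le C\eta\sqrt r .
\]
Such relations may be multiplied by bounded matrices. They may also be averaged, or combined with coefficients of bounded total absolute value. All chains of them below have universally bounded length.

Call a map $L$ between sets of matrices \emph{quasi-linear} if $\|L(A)\|\le C\|A\|$ and
\[
\Big\|\sum_jc_jL(A_j)\Big\|_{\rm F}\le C\eta\sqrt r\sum_j|c_j|\,\|A_j\|\qquad\text{whenever }\sum_jc_jA_j=0,\quad c_j\in\mathbb R .
\]
The number of terms is arbitrary.

A quasi-linear map on a vector space of matrices, whose values have at most $2r$ columns, may be assumed Borel and odd. To see this, let $\nu$ be a Borel nearest-point map from the operator-norm unit sphere to a finite $\eta$-net of it. Replace $L(A)$ by $\|A\|L(\nu(A/\|A\|))$ and take the odd part. This changes $L(A)$ by at most $C\eta\sqrt r\|A\|$ in Frobenius norm, so it does not affect our estimates.

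\subsection{Some First Consequences of Affinity Preservation}
If $\sum_jc_jP_j=0$ with $P_j\in\Gr(N,d)$ and $c_j\in\mathbb R$, then
\begin{equation}\label{eq:rel}
\Big\|\sum_jc_jf(P_j)\Big\|_{\rm F}^2=\sum_{i,j}c_ic_j\Big(\tr f(P_i)f(P_j)-\frac rd\tr P_iP_j\Big)\le\eps r\Big(\sum_j|c_j|\Big)^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:orth}
\fro{f(P)f(Q)}^2=\tr f(P)f(Q)\le\eps r\qquad\text{if }PQ=0 .
\end{equation}

\begin{lemma}\label{lem:rep}
Let $A$ be Hermitian, with range in a subspace $E$ of dimension $m$, where $d<m\le4d$. Then $A=\sum_jc_jP_j$, where $P_j\le E$ are projections of rank $d$, the $c_j$ are real, and
\[
\sum_j|c_j|\le C\|A\|\max\{1,d/(m-d)\}.
\]
\end{lemma}
\begin{proof}
Assume $\|A\|=1$. Write $A=\alpha E+A_0$ with $|\alpha|\le1$, $\tr A_0=0$ and $\|A_0\|\le2$. Put $t=d/m$ and $s=\min\{t,1-t\}/2$. Both $tE$ and $tE+sA_0$ have trace $d$ and spectrum in $[0,1]$. They are therefore convex combinations of rank-$d$ projections under $E$. Finally,
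$A=s^{-1}(tE+sA_0)+(\alpha/t-s^{-1})\,tE$.
\end{proof}

Let $\mathcal H$ be the set of Hermitian $N\times N$ matrices of rank at most $4d$. For each $A\in\mathcal H$ fix a representation from Lemma~\ref{lem:rep} with $m=\min\{N,4d\}$, taking the trivial one if $A\in\Gr(N,d)$. Define $F(A)=\sum_jc_jf(P_j)$. By \eqref{eq:rel}, $F$ is a quasi-linear extension of $f$ with Hermitian values.

\begin{lemma}\label{lem:jordan}
If $A\in\mathcal H$ is bounded, $R\in\mathcal H$ is a projection and $AR=0$, then
\begin{equation}\label{eq:zero}
F(A)F(R)\approx0 .
\end{equation}
If $A,B$ are bounded Hermitian matrices of rank at most $2d$, then
\begin{equation}\label{eq:jordan}
F(A)F(B)+F(B)F(A)\approx F(AB+BA).
\end{equation}
\end{lemma}
\begin{proof}
First let $\rank R=d$. Apply Lemma~\ref{lem:rep} to $A$ inside $\ker R$, with $m=\min\{N-d,4d\}$. The coefficients have total size at most $C\kappa$. So \eqref{eq:rel} and \eqref{eq:orth} give $\fro{F(A)f(R)}\le C\kappa\sqrt{\eps r}$, which is \eqref{eq:zero}.

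Next let $\rank R\le\lceil d/2\rceil$. Then $\dim\ker R\ge3d/2$. Thus $A=\sum_jc_jP_j$ with $P_jR=0$ and $\sum_j|c_j|\le C$. The first case gives $F(R)f(P_j)\approx0$, and \eqref{eq:zero} follows by summing and taking adjoints. A general $R$ is an orthogonal sum of at most eight such projections.

We claim that $F(R)^2\approx F(R)$ for every projection $R\in\mathcal H$. By \eqref{eq:zero} it suffices to treat $\rank R\le d$. Choose a projection $E\ge R$ of rank $2d$. For $P\le E$ of rank $d$,
\[
F(E)f(P)\approx\big(f(P)+f(E-P)\big)f(P)\approx f(P).
\]
Lemma~\ref{lem:rep} with $m=2d$ then gives $F(E)F(R)\approx F(R)$. Subtracting $F(E-R)F(R)\approx0$ proves the claim.

It follows that $F(R)F(R')\approx F(RR')$ for nested projections in $\mathcal H$. By the spectral theorem, a bounded $A\in\mathcal H$ equals $\sum_jt_jR_j$ with nested projections $R_j\in\mathcal H$ and $\sum_j|t_j|\le3\|A\|$. Hence
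\[
F(A)^2\approx\sum_{i,j}t_it_jF(R_iR_j)\approx F(A^2).
\]
Applying this to $A$, $B$ and $A+B$ gives \eqref{eq:jordan}.
\end{proof}

\subsection{From Subspaces to Frames}
We now choose approximate bases of all the subspaces $f(P)$ in a coherent way.

\begin{proposition}\label{prop:lift}
There are quasi-linear maps $\psi:\K^{d\times d}\to\K^{r\times r}$ and $T:\K^{N\times d}\to\K^{n\times r}$ such that, for bounded $B,B',X$,
\begin{gather}
\psi(I)\approx I,\qquad\psi(BB')\approx\psi(B)\psi(B'),\qquad\psi(B^*)\approx\psi(B)^*,\label{eq:hom}\\
T(XB)\approx T(X)\psi(B),\label{eq:mod}
\end{gather}
and, for frames $X$,
\begin{equation}\label{eq:frame}
T(X)^*T(X)\approx I,\qquad T(X)T(X)^*\approx f(XX^*).
\end{equation}
\end{proposition}
\begin{proof}
Fix an $N\times d$ frame $X_0$. Put $P_0=X_0X_0^*$, and write $Q_0=f(P_0)=Y_0Y_0^*$ with $Y_0$ a frame. Let $\mathcal V=\{X\in\K^{N\times d}:X_0^*X=0\}$. For $X\in\mathcal V$ and Hermitian $B\in\K^{d\times d}$ define
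\[
S(X)=XX_0^*+X_0X^*,\qquad t(X)=F(S(X))Y_0,\qquad h(B)=Y_0^*F(X_0BX_0^*)Y_0 .
\]
The maps $t,h$ are quasi-linear, and $h(I)=I$. All their arguments below are bounded.

\emph{Step 1: block identities.} Write $\{A,B\}=AB+BA$. We have $\{P_0,S(X)\}=S(X)$ and $\{P_0,X_0BX_0^*\}=2X_0BX_0^*$. Apply \eqref{eq:jordan}, and compare blocks with respect to $Q_0$ and $I-Q_0$. This gives
\begin{equation}\label{eq:blocks}
F(S(X))\approx t(X)Y_0^*+Y_0t(X)^*,\quad Y_0^*t(X)\approx0,\quad F(X_0BX_0^*)\approx Y_0h(B)Y_0^* .
\end{equation}
Let $H$ be bounded and Hermitian, with rank at most $2d$ and $HX_0=0$. Then $F(H)Y_0\approx0$ by \eqref{eq:zero}. Apply \eqref{eq:jordan} to $\{H,S(X)\}=S(HX)$ and to $\{X_0BX_0^*,S(X)\}=S(XB)$, and multiply on the right by $Y_0$. We get
\begin{equation}\label{eq:lr}
t(HX)\approx F(H)t(X),\qquad t(XB)\approx t(X)h(B)\quad(B=B^*).
\end{equation}
Finally $S(X)^2=XX^*+X_0X^*XX_0^*$, so
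\[
t(X)t(X)^*+Y_0t(X)^*t(X)Y_0^*\approx F(XX^*)+Y_0h(X^*X)Y_0^* .
\]
Compressing by $Y_0$ and then subtracting yields
\begin{equation}\label{eq:tt}
t(X)^*t(X)\approx h(X^*X),\qquad t(X)t(X)^*\approx F(XX^*).
\end{equation}

\emph{Step 2: the map $\psi$.} Fix a frame $X_1\in\mathcal V$. For arbitrary $B\in\K^{d\times d}$ put $\psi(B)=t(X_1)^*t(X_1B)$. We claim that
\begin{equation}\label{eq:tmod}
t(XB)\approx t(X)\psi(B)\qquad(X\in\mathcal V).
\end{equation}
For $X=X_1$ this follows from \eqref{eq:tt} and from \eqref{eq:lr} with $H=X_1X_1^*$.

Let $X\in\mathcal V$ be another frame. Choose a subspace $E\subset\ker P_0$ of dimension $\min\{N-d,2d\}$ containing the ranges of $X$ and $X_1$. Since $\dim E>d$, some unitary on $E$ of determinant $1$ sends $X_1$ to $X$. Such a unitary is a product $H_1H_2H_3H_4$ of Hermitian unitaries \cite{Rad}; over $\mathbb R$ two factors suffice, by the normal form of a rotation. Extend the $H_i$ by zero, and put $\Gamma=F(H_1)\cdots F(H_4)$. By \eqref{eq:lr},
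\[
t(XB)\approx\Gamma\,t(X_1B)\approx\Gamma\,t(X_1)\psi(B)\approx t(X)\psi(B).
\]
Contractions in $\mathcal V$ are convex combinations of frames in $\mathcal V$, so \eqref{eq:tmod} holds for all bounded $X\in\mathcal V$.

Applying \eqref{eq:tmod} to the pair $X_1B$, $B'$ shows that $\psi(BB')\approx\psi(B)\psi(B')$. By \eqref{eq:lr} and \eqref{eq:tt}, $\psi(B)\approx h(B)$ for Hermitian $B$. In particular $\psi(I)\approx I$. For $U\in\mathrm U_d$ we have $\psi(U)^*\psi(U)\approx t(X_1U)^*t(X_1U)\approx I$. Multiplying by $\psi(U^*)$ gives $\psi(U)^*\approx\psi(U^*)$, and convexity extends this to all bounded matrices. This proves \eqref{eq:hom}.

\emph{Step 3: the map $T$.} Write $X=X_0A+X'$ with $X'\in\mathcal V$, and set $T(X)=Y_0\psi(A)+t(X')$. Then \eqref{eq:mod} follows from \eqref{eq:hom} and \eqref{eq:tmod}. Also
\[
T(X)^*T(X)\approx\psi(A^*A)+h(X'^*X')\approx\psi(X^*X).
\]
Apply \eqref{eq:blocks}, \eqref{eq:tt} and \eqref{eq:tmod} to the three terms of
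\[
XX^*=X_0AA^*X_0^*+S(X'A^*)+X'X'^* .
\]
The result is $F(XX^*)\approx T(X)T(X)^*$, which completes \eqref{eq:frame}.
\end{proof}

\subsection{Finding the Amplification}
\begin{proposition}\label{prop:amp}
Let $\psi:\K^{d\times d}\to\K^{r\times r}$ be quasi-linear and satisfy \eqref{eq:hom}. There are an amplification $\rho=\rho_{a,b}$ and a bounded $W\in\K^{r\times(a+b)d}$ such that
\[
WW^*\approx I,\qquad W^*W\approx I,\qquad\psi(B)W\approx W\rho(B)\quad\text{for bounded }B .
\]
Moreover $|(a+b)d-r|\le C\eta^2r$.
\end{proposition}
\begin{proof}
The last assertion follows from the first two, because one of $WW^*$ and $W^*W$ has a kernel of dimension at least $|(a+b)d-r|$. By convexity it is enough to treat $B\in\mathrm U_d$. We take $\psi$ to be Borel.

\emph{Step 1: rounding.} This step is the averaging proof of the Gowers--Hatami theorem \cite{GH,DOT}. Let $\pi_0$ be a continuous unitary representation of $\mathrm U_d$ on a Hilbert space over $\K$. Let $V$ map $\K^r$ linearly into that space, with
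\begin{equation}\label{eq:dil}
\|V\|\le C,\qquad V^*V\approx I,\qquad\pi_0(U)V\approx V\psi(U)\quad(U\in\mathrm U_d).
\end{equation}
The Haar average $A=\int\pi_0(U)VV^*\pi_0(U)^*\,dU$ is positive, has finite trace and commutes with $\pi_0$. It satisfies $A\approx VV^*$, hence $A^2\approx A$. Let $E$ be its spectral projection for $[1/2,\infty)$. Since $|1_{[1/2,\infty)}(x)-x|\le2|x^2-x|$ for $x\ge0$, we have $E\approx VV^*$. Let $\pi$ and $W$ be the restrictions of $\pi_0$ and $V^*$ to the finite-dimensional space $\ran E$. Then
\begin{equation}\label{eq:W}
WW^*\approx I,\qquad W^*W\approx I,\qquad\psi(U)W\approx W\pi(U).
\end{equation}

\emph{Step 2: the complex case.} Let $\pi_0$ be right translation on $L^2(\mathrm U_d;\mathbb C^r)$, and let $(Vv)(U)=\psi(U)v$. Then \eqref{eq:hom} gives \eqref{eq:dil}, so we obtain $\pi$ and $W$. We show that nearly all of $\pi$ consists of copies of $U\mapsto U$ and $U\mapsto\bar U$.

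For $w\in\mathbb Z^d$ let $m_w$ be the dimension of the weight space on which $\pi(\operatorname{diag}z)$ acts as $\prod_iz_i^{w_i}$. Put $|w|=\sum_i|w_i|$. Let $Z$ be a random diagonal unitary whose entries are independent with the Poisson kernel law, so that $\E z_i^k=2^{-|k|}$. Then $\E Z=I/2$. The mean of $(Z,\pi(Z))$ is a finite convex combination of its values. So quasi-linearity and $\pi(U)\approx W^*\psi(U)W$ give $\E\pi(Z)\approx I/2$. On the weight space of $w$, the matrix $\E\pi(Z)$ acts as $2^{-|w|}$. Therefore
\[
\beta:=\sum_{|w|\ne1}m_w\le16\,\fro{\E\pi(Z)-I/2}^2\le C\eta^2r .
\]

Let $a$ and $b$ be the multiplicities of $U\mapsto U$ and $U\mapsto\bar U$ in $\pi$. By the highest weight theorem, $a$ is the dimension of the space of vectors of weight $e_1$ annihilated by the raising operators $E_{jk}$, $j<k$. These operators send weight $e_1$ to the distinct weights $w=e_1+e_j-e_k$. Each of them has $|w|=3$ and $w_1\ne0$. The numbers $m_w$ are invariant under permutations of coordinates, and a weight with $|w|=3$ has at most three nonzero coordinates. Hence
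\[
a\ge m_{e_1}-\sum_{|w|=3,\ w_1\ne0}m_w\ge m_{e_1}-3\beta/d .
\]
The same argument for the conjugate representation gives $b\ge m_{-e_1}-3\beta/d$. As $d(m_{e_1}+m_{-e_1})=\dim\pi-\beta$, we conclude that
\[
(a+b)d\ge\dim\pi-7\beta .
\]
Restrict $W$ to this copy of $\rho_{a,b}$. That changes $WW^*$ by at most $C\sqrt\beta$ in Frobenius norm, so \eqref{eq:W} persists.

\emph{Step 3: the real case.} Apply Step 2 to the map $A+iB\mapsto\psi(A)+i\psi(B)$, which satisfies the same hypotheses over $\mathbb C$. For the resulting $W$, let $V$ be the real matrix obtained by stacking $\operatorname{Re}W^*$ and $\operatorname{Im}W^*$. Then $V^*V=\operatorname{Re}(WW^*)$, and \eqref{eq:dil} holds with $\pi_0$ a direct sum of copies of the standard representation of the orthogonal group. Every subrepresentation of $\pi_0$ is again such a sum. So Step 1 finishes the proof.
\end{proof}

\subsection{Linearization With a Logarithmic Loss}
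Nothing so far depends on how large $N/d$ is. The next statement accounts for the logarithm. Compatibility with right multiplication is what allows $\log(N/d)$ in place of $\log N$.

\begin{proposition}\label{prop:lin}
Let $N\ge2d$. Let $L:\K^{N\times d}\to\K^{m\times d}$ be Borel and odd, with $\sup_{X\ne0}\fro{L(X)}/\|X\|<\infty$. Suppose that for all $X,X'$ and all $B\in\K^{d\times d}$,
\begin{align*}
\fro{L(X+X')-L(X)-L(X')}&\le\gamma(\|X\|+\|X'\|),\\
\fro{L(XB)-L(X)B}&\le\gamma\|X\|\|B\| .
\end{align*}
Then some $M\in\K^{m\times N}$ satisfies $\fro{L(X)-MX}\le C\gamma\log(N/d)$ for all contractions $X$.
\end{proposition}
\begin{proof}
\emph{Step 1: short lists.} We show that for any contractions $X_1,\dots,X_k$, with $k=2^\ell$, there is $M$ such that
\begin{equation}\label{eq:list}
\sum_{i=1}^k\fro{L(X_i)-MX_i}^2\le C\gamma^2(\ell+1)^2k .
\end{equation}
Let $G_i$ be independent $d\times d$ matrices with independent centered Gaussian entries of variance $1/d$, circular if $\K=\mathbb C$. For a dyadic interval $J\subset\{1,\dots,k\}$ put $Z_J=\sum_{i\in J}X_iG_i$. The block row $A_J=[X_i]_{i\in J}$ has $\|A_J\|^2\le|J|$ and $\fro{A_J}^2\le d|J|$. Chevet's inequality and Gaussian concentration \cite{Ver} give
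\[
\E\|Z_J\|^2\le C\big(\|A_J\|^2+\fro{A_J}^2/d\big)\le C|J|,\qquad\E\|G_i\|^2\le C .
\]
Put $\Delta_{\{i\}}=L(X_iG_i)-L(X_i)G_i$. If $J$ has halves $J',J''$, put $\Delta_J=L(Z_J)-L(Z_{J'})-L(Z_{J''})$. Then $\E\fro{\Delta_J}^2\le C\gamma^2|J|$. For intervals of one length the $\Delta_J$ are independent, and they are centered because $L$ is odd. Their sum therefore has second moment at most $C\gamma^2k$.

Let $A=[X_1,\dots,X_k]$ and $Y=[L(X_1),\dots,L(X_k)]$, and let $G$ be the block column of the $G_i$. The sum of all $\Delta_J$ telescopes to $L(AG)-YG$. There are $\ell+1$ lengths, so
\[
\E\fro{L(AG)-YG}^2\le C\gamma^2(\ell+1)^2k .
\]
Let $\Pi=A^+A$, where $A^+$ is the pseudoinverse. The matrix $L(AG)-Y\Pi G$ is a function of $\Pi G$. It is thus independent of the centered matrix $Y(I-\Pi)G$. So the left side above is at least $\E\fro{Y(I-\Pi)G}^2=\fro{Y(I-\Pi)}^2$. This is \eqref{eq:list} with $M=YA^+$.

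\emph{Step 2: lists of length $O(N/d)$ suffice.} Put $s=\lceil N/d\rceil$. Cutting the identity matrix into groups of columns, and adding zero columns to the last group, gives $N\times d$ contractions $E_1,\dots,E_s$ with $\sum_jE_jE_j^*=I$. Let $k$ be the power of two in $[8s,16s)$. For lists of length $2k$, write the bound in \eqref{eq:list} as $k\tau^2$. Then $\tau\le C\gamma\log(N/d)$.

Let $\mathcal S$ be a finite set of contractions containing the $E_j$. Choose $M_0$ to minimize
\[
\lambda=\max_{X\in\mathcal S}\fro{R(X)},\qquad R(X)=L(X)-M_0X .
\]
At a minimum, zero is in the convex hull of the gradients of the active functions $\fro{R(X)}^2$. So there is a probability measure on $\{X\in\mathcal S:\fro{R(X)}=\lambda\}$ with $\E R(X)X^*=0$. Taking $k$ independent samples and computing the second moment, we find $X_1,\dots,X_k$ with
\[
\fro{R(X_i)}=\lambda,\qquad\Big\|\frac1k\sum_{i\le k}R(X_i)X_i^*\Big\|_{\rm F}\le\frac\lambda{\sqrt k}.
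\]
Let $X_{k+1},\dots,X_{2k}$ run through the $E_j$, each at least $k/(2s)$ times. By Step 1, after subtracting $M_0$, some $M$ satisfies
\[
\sum_{i\le2k}\fro{R(X_i)-MX_i}^2\le k\tau^2 .
\]
The second half of the list controls the size of $M$:
\[
\frac{\fro M^2}{2s}\le\frac1k\sum_{i>k}\fro{MX_i}^2\le(\lambda+\tau)^2 .
\]
Using the real Frobenius inner product, the first half now gives
\begin{align*}
\lambda^2&=\frac1k\sum_{i\le k}\langle R(X_i),R(X_i)-MX_i\rangle+\Big\langle\frac1k\sum_{i\le k}R(X_i)X_i^*,\,M\Big\rangle\\
&\le\lambda\tau+\lambda\sqrt{2s/k}\,(\lambda+\tau)\le\lambda\tau+\tfrac12\lambda(\lambda+\tau).
\end{align*}
Thus $\lambda\le3\tau$. For each $\mathcal S$, the matrices with error at most $3\tau$ on $\mathcal S$ form a nonempty compact set. These sets have the finite intersection property, and any common element proves the proposition.
\end{proof}

\subsection{Completion of the Proof}
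Take $\psi,T$ from Proposition~\ref{prop:lift} and $\rho,W$ from Proposition~\ref{prop:amp}. Since $\eta^2=\kappa^2\eps\le c$, we have \eqref{eq:rank}. Put $\widetilde T(X)=T(X)W$, modified to be Borel and odd. It is quasi-linear, satisfies \eqref{eq:frame}, and obeys
\[
\widetilde T(XB)\approx\widetilde T(X)\rho(B)\qquad\text{for bounded }X,B .
\]
Cut $\widetilde T(X)$ into $a+b$ blocks of $d$ columns. Conjugate the last $b$ blocks and stack all the blocks vertically. The resulting map $L$ satisfies the hypotheses of Proposition~\ref{prop:lin} with $\gamma=C\eta\sqrt r$; quasi-linearity lets us pass from bounded to arbitrary arguments by scaling. Cut the matrix $M$ so obtained into $a+b$ blocks of $n$ rows, conjugate the last $b$, and place the blocks side by side. This gives $\Phi$ with
\begin{equation}\label{eq:final}
\fro{\widetilde T(X)-\Phi\rho(X)}\le C\eta\sqrt r\log(N/d)\qquad\text{for every frame }X .
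\end{equation}

Let $U=[X,X']$ be an $N\times2d$ frame. By \eqref{eq:frame}, $\widetilde T(X)\approx f(XX^*)\widetilde T(X)$, and likewise for $X'$. So \eqref{eq:orth} gives $\widetilde T(X)^*\widetilde T(X')\approx0$. Hence $A=[\widetilde T(X),\widetilde T(X')]$ satisfies
\[
\sum_i(s_i(A)-1)^2\le\fro{A^*A-I}^2\le C\eta^2r .
\]
Up to the order of columns, $\Phi\rho(U)=[\Phi\rho(X),\Phi\rho(X')]$. The vector of singular values is $1$-Lipschitz from the Frobenius norm to $\ell_2$ (Mirsky's inequality). Thus \eqref{eq:final} implies \eqref{eq:near}.

Finally let $P=XX^*$ and $Q=\Phi[P]$. Then $(I-Q)\Phi\rho(X)=0$, so
\[
(I-Q)f(P)\approx(I-Q)\big(\widetilde T(X)-\Phi\rho(X)\big)\widetilde T(X)^* .
\]
Also $\rank Q-r\le C\eta^2r$. Now \eqref{eq:D} and \eqref{eq:final} give \eqref{eq:close}. \qed

\section{Discussions}\label{sec:disc}
Several ingredients have predecessors. Extending an exact preserver linearly is Moln\'ar's idea \cite{Mol}, and a version of \eqref{eq:rel} for lines is in \cite{CW}. Passing from symmetrized products to ordinary products is in the tradition of Jacobson and Rickart \cite{JR}. The rounding step follows \cite{GH,DOT}. Dyadic splitting of almost additive maps comes from the theory of twisted sums \cite{ELP,KP}, and related Banach space methods were applied to almost isometries in \cite{Kal,Cue}.

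Two further steps remove the dependence on $d$ and $r$. First, rounding alone produces an arbitrary representation of $\mathrm U_d$, whose dimension may be huge compared with $d$. The count of weights in Proposition~\ref{prop:amp} identifies it at the cost of a factor $7$. Second, the Gaussian coefficients in Proposition~\ref{prop:lin} are matrices, and the minimax argument tests only $O(N/d)$ contractions, although the domain has dimension $Nd$.

We note what is not proved. The theorem concerns maps that preserve the affinities of all pairs, not of a prescribed finite family. The sharpness example has $n=2N$, and a better rate may hold for a prescribed smaller $n$. Proposition~\ref{prop:cliff} shows that some dependence on $\kappa$ is needed, but we do not claim that ours is optimal. That example has $r>d$, so it leaves open the case $N=2d$, $r=d$, where orthogonal complementation is an additional exact preserver \cite{Geh}.

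\section{Applications}\label{sec:app}
A fixed matrix with fewer rows than columns cannot preserve all affinities exactly, since it has a kernel. Theorem~\ref{thm:main} gives robust restrictions of this kind for arbitrary encoders.

\begin{corollary}[Universal compression of subspaces]
Let $N\ge3d$ and $0<\eps\le c$.
\begin{enumerate}
\item If an $\eps$-preserver $\Gr(N,d)\to\Gr(n,r)$ exists, then $r/d$ is within a factor $1\pm C\eps$ of a positive integer. In particular $r\ge(1-C\eps)d$.
\item If moreover $r=d$ and $\eps\log^2(N/d)\le c$, then $n\ge N-C\eps d\log^2(N/d)$.
\item For $r=d\lceil\sqrt{N/d}\,\rceil$, an $\eps$-preserver exists with $n\le C\eps^{-2}\log(2/\eps)\sqrt{Nd}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion is \eqref{eq:rank}. In the second, $a+b=1$ and $\delta<1$. If $n<N$, choose $U$ so that the range of $\rho(U)$ contains $\min\{2d,N-n\}$ dimensions of $\ker\Phi$. Then \eqref{eq:near} gives $\min\{2d,N-n\}\le\delta^2d$. The third assertion follows from Proposition~\ref{prop:gauss} and Remark~\ref{rem:converse}.
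\end{proof}

So no encoder can shorten all subspaces appreciably. At the accuracy of part 2, one that keeps their dimension can barely reduce the ambient dimension. One that first repeats its input can reduce it greatly.

\section{Conclusion}\label{sec:concl}
For $N\ge3d$, every map that nearly preserves affinities is close to an amplification followed by a near-isometry on subspaces. The optimal normalized error has order $\min\{1,\sqrt\eps\log(N/d)\}$. This supplies a converse to the theorem of Xu, Li and Gu among all maps. It also shows that the stability of Wigner's theorem on Grassmannians is governed by the ratio $N/d$ and not by the dimension.

\section{Appendix: Gaussian Matrices on Amplified Subspaces}\label{app:gauss}
\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\Phi$ have independent centered Gaussian entries of variance $1/n$, circular if $\K=\mathbb C$. For an $N\times2d$ frame $U$, the matrix $A=\Phi\rho(U)$ is an $n\times2r$ Gaussian matrix of the same kind, and $n\ge2r$. Let $\omega(U)$ be its Frobenius distance to the set of frames. Then $\omega(U)^2$ is the left side of \eqref{eq:near}, and
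\[
\E\,\omega(U)^2\le\E\fro{A^*A-I}^2\le Cr^2/n\le\delta^2r/16 .
\]
By Gaussian concentration, $\omega(U)>\delta\sqrt r/2$ has probability at most $e^{-c\delta^2nr}$. The frames have a $(\delta/6)$-net in operator norm of size at most $(C/\delta)^{4Nd}$. Hence some $\Phi$ has $\omega\le\delta\sqrt r/2$ on the whole net.

Put $\Lambda=\sup_U\fro{\Phi\rho(U)}$. By convexity, $\fro{\Phi\rho(Z)}\le\Lambda\|Z\|$ for every $N\times2d$ matrix $Z$. Approximation from the net gives $\Lambda\le2\sqrt r+\Lambda/6$, so $\Lambda\le3\sqrt r$. A second approximation gives $\omega(U)\le\delta\sqrt r/2+\Lambda\delta/6\le\delta\sqrt r$ for every $U$.
\end{proof}

\section{Appendix: Subspace RIP of Matrix Spirals}\label{app:spiral}
\begin{proof}[Proof of Lemma~\ref{lem:spiral}]
By adding zero rows we may assume that all blocks are square. Consider two blocks with full singular value decompositions $Z=\sum_is_iu_iv_i^*$ and $Z'=\sum_jt_ju_j'v_j'^*$. Put $p_{ij}=u_i^*u_j'$ and $q_{ij}=v_i^*v_j'$. Then
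\[
Z^*Z'-g(Z)^*g(Z')=\sum_{i,j}\omega_{ij}p_{ij}v_iv_j'^*,\qquad\omega_{ij}=s_it_j\big(1-\cos(\theta\log(s_i/t_j))\big),
\]
with $\omega_{ij}=0$ if $s_it_j=0$. Since $\sqrt{st}\,|\log(s/t)|\le|s-t|$, we have $0\le\omega_{ij}\le\theta^2(s_i-t_j)^2/2$. The matrices $(|p_{ij}|^2)$ and $(|q_{ij}|^2)$ are doubly stochastic. Hence, as in the Araki--Yamagami inequality \cite{AY},
\begin{equation}\label{eq:ay}
\begin{split}
\fro{Z-Z'}^2&=\sum_{i,j}\Big[(s_i^2+t_j^2)\frac{|p_{ij}|^2+|q_{ij}|^2}2-2s_it_j\operatorname{Re}(p_{ij}\bar q_{ij})\Big]\\
&\ge\sum_{i,j}(s_i-t_j)^2\,\frac{|p_{ij}|^2+|q_{ij}|^2}2 .
\end{split}
\end{equation}

For frames $X,Y$ put $\Delta=X^*Y-G(X)^*G(Y)$. Summing over the pairs of blocks $X_l,Y_l$ and using \eqref{eq:ay}, we obtain
\[
|\tr\Delta|\le\tfrac12\theta^2\fro{X-Y}^2 .
\]
For any $B\in\K^{d\times d}$, the Cauchy--Schwarz inequality, \eqref{eq:ay} and $(s-t)^2\le s^2+t^2$ give
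\[
|\tr B^*\Delta|\le\frac{\theta^2}{\sqrt2}\fro{X-Y}\Big(\sum_l\big(\fro{X_lB}^2+\fro{BY_l^*}^2\big)\Big)^{1/2}=\theta^2\fro{X-Y}\fro B .
\]
Thus $\fro\Delta\le\theta^2\fro{X-Y}$.

Given two subspaces at distance $D$, choose their frames so that $\Sigma=X^*Y$ is diagonal with entries in $[0,1]$. Then $D^2=d-\fro\Sigma^2$, $\fro{X-Y}^2\le2D^2$ and $\fro{I-\Sigma}\le D$. The images have squared distance $d-\fro{\Sigma-\Delta}^2$. This differs from $D^2$ by at most
\[
2|\tr\Delta|+2\fro{I-\Sigma}\fro\Delta+\fro\Delta^2\le(2+2\sqrt2+2)\theta^2D^2\le7\theta^2D^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{SC} M. Soltanolkotabi and E. J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.} 40, 2012.
\bibitem{HTB} R. Heckel, M. Tschannen and H. B\"olcskei, ``Dimensionality-reduced subspace clustering,'' arXiv:1507.07105.
\bibitem{LG} G. Li and Y. Gu, ``Restricted isometry property of Gaussian random projection for finite set of subspaces,'' arXiv:1704.02109.
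\bibitem{LLG} G. Li, Q. Liu and Y. Gu, ``Rigorous restricted isometry property of low-dimensional subspaces,'' arXiv:1801.10058.
\bibitem{XLG} X. Xu, G. Li and Y. Gu, ``Unraveling the veil of subspace RIP through near-isometry on subspaces,'' arXiv:1905.09608.
\bibitem{JLG} Y. Jiao, G. Li and Y. Gu, ``Compressed subspace learning based on canonical angle preserving property,'' arXiv:1907.06166.
\bibitem{Mol} L. Moln\'ar, ``Transformations on the set of all $n$-dimensional subspaces of a Hilbert space preserving principal angles,'' \emph{Comm. Math. Phys.} 217, 2001.
\bibitem{Geh} G. P. Geh\'er, ``Wigner's theorem on Grassmann spaces,'' arXiv:1706.02329.
\bibitem{Pan} M. Pankov, ``Wigner's type theorem in terms of linear operators which send projections of a fixed rank to projections of other fixed rank,'' \emph{J. Math. Anal. Appl.} 474, 2019.
\bibitem{PR} L. Plevnik and J. Rani, ``Schatten isometries of Grassmann spaces,'' arXiv:2611.19919.
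\bibitem{IT} D. Ili\v sevi\'c and A. Turn\v sek, ``Stability of the Wigner equation -- a singular case,'' \emph{J. Math. Anal. Appl.} 429, 2015.
\bibitem{CW} J. Cuesta and M. M. Wolf, ``Are almost-symmetries almost linear?'' arXiv:1812.10019.
\bibitem{Cue} J. Cuesta, ``(Co-)type and the linear stability of Wigner's symmetry theorem,'' arXiv:1907.05733.
\bibitem{Looi} S. Looi, ``Stability of isometries of quantum states,'' arXiv:2609.37133.
\bibitem{Kal} N. J. Kalton, ``A remark on quasi-isometries,'' \emph{Proc. Amer. Math. Soc.} 131, 2003.
\bibitem{Ben} I. Benjamini, ``The uniform Gromov Hausdorff gap problem for approximating spheres by finite homogeneous spaces,'' arXiv:2608.01156.
\bibitem{Win} A. Winter, ``Quantum and classical message identification via quantum channels,'' \emph{Quantum Inf. Comput.} 4, 2004.
\bibitem{John} F. John, ``Rotation and strain,'' \emph{Comm. Pure Appl. Math.} 14, 1961.
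\bibitem{Tsi} B. S. Tsirelson, ``Quantum analogues of the Bell inequalities. The case of two spatially separated domains,'' \emph{J. Soviet Math.} 36, 1987.
\bibitem{Rad} H. Radjavi, ``Products of Hermitian matrices and symmetries,'' \emph{Proc. Amer. Math. Soc.} 21, 1969.
\bibitem{GH} W. T. Gowers and O. Hatami, ``Inverse and stability theorems for approximate representations of finite groups,'' \emph{Sb. Math.} 208, 2017.
\bibitem{DOT} M. De Chiffre, N. Ozawa and A. Thom, ``Operator algebraic approach to inverse and stability theorems for amenable groups,'' arXiv:1706.04544.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{JR} N. Jacobson and C. E. Rickart, ``Homomorphisms of Jordan rings of self-adjoint elements,'' \emph{Trans. Amer. Math. Soc.} 72, 1952.
\bibitem{ELP} P. Enflo, J. Lindenstrauss and G. Pisier, ``On the `three space problem','' \emph{Math. Scand.} 36, 1975.
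\bibitem{KP} N. J. Kalton and N. T. Peck, ``Twisted sums of sequence spaces and the three space problem,'' \emph{Trans. Amer. Math. Soc.} 255, 1979.
\bibitem{AY} H. Araki and S. Yamagami, ``An inequality for Hilbert--Schmidt norm,'' \emph{Comm. Math. Phys.} 81, 1981.
\end{thebibliography}
\end{document}
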